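# A short proof of wellposedness for quadratic minimization on the intersection of an ellipsoid and a half-space in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaćimović, Krnić and Obradović proved that the problem of minimizing $\|Au-f\|^2$ on a nonempty set $\{u:\|Bu\|\le r,\ \langle c,u\rangle\le\beta\}$ in Hilbert space is wellposed in Tikhonov's sense if the subspaces $R(A)$ and $B(\operatorname{Ker}A)$ are closed. We give a short proof that rests only on the open mapping theorem and on projection onto a closed convex set. It moves an arbitrary feasible point to a solution in two steps. Under the same assumptions, the lengths of these steps give a rate of convergence for minimizing sequences.

**Key words:** quadratic programming, wellposedness, minimizing sequences, error bound

## 1. Introduction

For a minimization problem it is important to know whether a point with a nearly optimal value must lie near a solution. We consider this question for the problem

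$$J(u)=\|Au-f\|^2\to\inf,\quad u\in U, \tag{1}$$

$$U=\{u\in H:\ \|Bu\|\le r,\ \langle c,u\rangle\le\beta\}. \tag{2}$$

Here $H,F,G$ are real Hilbert spaces, $A:H\to F$ and $B:H\to G$ are bounded linear operators, $f\in F$, $c\in H$, $r\ge0$ and $\beta\in\mathbb R$. Throughout, $U$ is assumed to be nonempty, but it need not be bounded or have interior points. In a typical application, $u$ is the control of a linear system, $Au$ is the terminal state, and the quadratic constraint limits the energy of the control.

Let $J_*$ be the infimum in (1) and $U_*$ the set of solutions. A sequence $(u_n)$ in $U$ is *minimizing* if $J(u_n)\to J_*$. The problem is *wellposed in Tikhonov's sense* if $U_*\ne\emptyset$ and the distance $d(u_n,U_*)$ tends to zero for every minimizing sequence.

Wellposedness of (1) was studied for an ellipsoid and a half-space in [8], for an ellipsoid and a polyhedron in [6], and for the intersection of two ellipsoids in [4]. Existence theorems for several quadratic constraints, under Legendre form or finite rank assumptions, are given in [1]. Our subject is the main theorem of Jaćimović, Krnić and Obradović [5, Theorem 3.1]: *if $R(A)$ and $B(\operatorname{Ker}A)$ are closed, then problem (1), (2) is wellposed.*

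Their proof, the only one known to us, decomposes $H$ into four orthogonal subspaces, constructs a bounded minimizing sequence, passes to weak limits and treats six cases. The proof below needs no decomposition, no compactness and no separate argument for existence. We first correct the value of $Au$, and then correct $Bu$ by a displacement in $\operatorname{Ker}A$. One elementary lemma performs both corrections without leaving the half-space. The same lemma also gives a short proof of the companion result [5, Theorem 3.3].

The ingredients have precedents. Three of them occur in some form in [5]: inequality (6) below, the adjustment of the linear constraint along a vector of the common kernel, and the return to the ellipsoid along a line. Lemma 2.1 is a simple error bound of the kind introduced by Hoffman [2] and extended to closed range operators in Banach spaces by Ioffe [3]; we prove it directly. Hölder error bounds for convex quadratic systems were obtained by Wang and Pang [10] in finite dimensions and by Ngai and Théra [9] in Banach spaces. The exponent $1/4$ in our estimate (7) appears for a ball in $\mathbb R^n$ in the work of Jiang and Li [7]. None of these results is used here. The contribution of this note is the short argument, of which the estimate is a by-product.

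## 2. Preliminaries

We write $R(T)$ and $\operatorname{Ker}T$ for the range and the kernel of an operator $T$, and $\overline Z$ for the closure of a set $Z$. An operator is *normally solvable* if its range is closed. We put

$$\Pi=\{u\in H:\langle c,u\rangle\le\beta\},$$

where $c=0$ is allowed.

Two textbook facts will be used. The first is the open mapping theorem. If $T$ is a bounded linear operator from $H$ to a Hilbert space, $L\subseteq H$ is a closed subspace and $T(L)$ is closed, then there is $m>0$ such that

$$(\forall g\in T(L))\,(\exists h\in L)\quad Th=g,\quad \|h\|\le m\|g\|. \tag{3}$$

The second is the projection theorem. A nonempty closed convex subset $Z$ of a Hilbert space contains a point $p$ nearest to any given point $a$, and

$$(\forall z\in Z)\quad \langle p-a,\,z-p\rangle\ge0. \tag{4}$$

The first lemma deals with the linear constraint.

**Lemma 2.1.** *Let $T$ be a bounded linear operator from $H$ to a Hilbert space, and let $L\subseteq H$ be a closed subspace with $T(L)$ closed. Let $D=E\cap\Pi$, where $E$ is a translate of $L$. Then for all $x\in D$ and $w\in\overline{T(D)}$ there is $x'\in D$ such that*

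$$Tx'=w,\qquad \|x'-x\|\le M\|w-Tx\|,$$

*where $M$ depends only on $T$, $L$ and $c$.*

**Proof.** The closed set $Tx+T(L)$ contains $T(D)$, and therefore contains $w$. By (3), there is $h\in L$ with

$$T(x+h)=w,\qquad \|h\|\le m\|w-Tx\|. \tag{5}$$

(I) Suppose that $c$ is not orthogonal to $L\cap\operatorname{Ker}T$. Fix a vector $e$ in this subspace with $\langle c,e\rangle=1$, and put $x'=x+h-\langle c,h\rangle e$. Then $x'\in E$, $Tx'=w$ and $\langle c,x'\rangle=\langle c,x\rangle\le\beta$. The estimate holds with $M=m(1+\|c\|\,\|e\|)$.

(II) Suppose that $c\perp L\cap\operatorname{Ker}T$. Put $x'=x+h$ and $M=m$. Only the inclusion $x'\in\Pi$ needs checking. Choose $x_n\in D$ with $Tx_n\to w$. Applying (5) to $x_n$ gives $h_n\in L$ with $T(x_n+h_n)=w$ and $h_n\to0$. Since $x'-(x_n+h_n)\in L\cap\operatorname{Ker}T$,

$$\langle c,x'\rangle=\langle c,x_n+h_n\rangle\le\beta+\langle c,h_n\rangle\to\beta.\qquad\square$$

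The second lemma deals with the quadratic constraint.

**Lemma 2.2.** *Let $Z\subseteq G$ be a nonempty closed convex set with $d(0,Z)\le r$. If $z\in Z$ and $\|z\|\le r+\delta$, where $\delta\ge0$, then there is $w\in Z$ such that*

$$\|w\|\le r,\qquad \|z-w\|^2\le2r\delta+\delta^2.$$

**Proof.** If $\|z\|\le r$, take $w=z$. Otherwise, let $p$ be the point of $Z$ nearest to $0$. As $\|p\|\le r<\|z\|$, there is $t\in[0,1)$ for which the point $w=p+t(z-p)\in Z$ has norm $r$. By (4),

$$\langle w,z-w\rangle=(1-t)\big(\langle p,z-p\rangle+t\|z-p\|^2\big)\ge0.$$

Hence $\|z-w\|^2\le\|z\|^2-\|w\|^2\le(r+\delta)^2-r^2$. $\square$

## 3. Existence of solutions and convergence of minimizing sequences

Let $y$ be the point of the closed convex set $\overline{A(U)}$ nearest to $f$. Then $J_*=\|y-f\|^2$, so every $u\in U$ with $Au=y$ is a solution. Expanding $J(u)=\|(Au-y)+(y-f)\|^2$ and using (4), we get

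$$\|Au-y\|\le\varepsilon(u):=\big(J(u)-J_*\big)^{1/2},\qquad u\in U. \tag{6}$$

**Theorem 3.1.** *Let $U\ne\emptyset$, and assume that*

*(i) $A$ is normally solvable;*

*(ii) $B(\operatorname{Ker}A)$ is closed.*

*Then $U_*\ne\emptyset$, and there is a constant $k$, depending only on $A,B,c,r$, such that*

$$d(u,U_*)\le k\Big[\big(J(u)-J_*\big)^{1/2}+\big(J(u)-J_*\big)^{1/4}\Big],\qquad u\in U. \tag{7}$$

*In particular, every minimizing sequence of problem (1), (2) converges to $U_*$.*

**Proof.** Put $K=\{v\in\Pi:Av=y\}$, and let $u\in U$ be arbitrary.

*First step.* By (i), Lemma 2.1 applies with $T=A$, $L=H$ and $D=\Pi$; call its constant $M_1$. Since $y\in\overline{A(\Pi)}$, the lemma and (6) give a point $v\in K$ with $\|v-u\|\le M_1\varepsilon(u)$. Consequently,

$$\|Bv\|\le r+\delta,\qquad\text{where }\ \delta=M_1\|B\|\,\varepsilon(u).$$

As $\varepsilon$ takes arbitrarily small values on $U$, this also shows that the closed convex set $Z=\overline{B(K)}$, which does not depend on $u$, satisfies $d(0,Z)\le r$.

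*Second step.* Lemma 2.2 gives $w\in\overline{B(K)}$ with $\|w\|\le r$ and $\|w-Bv\|^2\le2r\delta+\delta^2$. We have $K=(v+\operatorname{Ker}A)\cap\Pi$, so by (ii) Lemma 2.1 applies with $T=B$, $L=\operatorname{Ker}A$ and $D=K$; call its constant $M_2$. It gives a point $u_*\in K$ with

$$Bu_*=w,\qquad\|u_*-v\|\le M_2\sqrt{2r\delta+\delta^2}.$$

Now $u_*\in\Pi$, $\|Bu_*\|\le r$ and $Au_*=y$. Thus $u_*\in U_*$, and

$$\|u-u_*\|\le M_1\varepsilon(u)+M_2\big(\delta+\sqrt{2r\delta}\,\big).$$

Substituting the value of $\delta$ gives (7). $\square$

**Example.** The exponent $1/4$ in (7) cannot be increased, even in the plane (compare [7, Lemma 3.7]). Take $H=G=\mathbb R^2$, $F=\mathbb R$, $A(s,t)=s$, $B=I$, $f=r=1$, $c=0$ and $\beta=0$. Then $J_*=0$ and $U_*=\{(1,0)\}$. For every point $u=(s,t)$ of the unit circle,

$$d(u,U_*)=\sqrt{2(1-s)}=\sqrt2\,J(u)^{1/4}.$$

Lemma 2.1 also covers the case in which the assumptions on $A$ and $B$ are interchanged. The next statement is [5, Theorem 3.3], except that the linear constraint is not required to be active on $U_*$. Unlike the proof of Theorem 3.1, its proof uses weak compactness.

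**Theorem 3.2.** *Let $U\ne\emptyset$, and assume that*

*(i) $B$ is normally solvable;*

*(ii) $A(\operatorname{Ker}B)$ is closed.*

*Then $U_*\neq\emptyset$. If moreover $\|Bu\|=r$ for all $u\in U_*$, then every minimizing sequence of problem (1), (2) converges to $U_*$.*

**Proof.** We first show that the operator $T:H\to F\times G$, $Tu=(Au,Bu)$, has closed range. Suppose that $Tx_n\to(a,b)$. By (i), $b=Bx$ for some $x$, and (3) gives $h_n\to0$ with $Bh_n=B(x_n-x)$. The vectors $x_n-x-h_n$ lie in $\operatorname{Ker}B$, and their images under $A$ tend to $a-Ax$. By (ii), $a-Ax=Ah$ for some $h\in\operatorname{Ker}B$. Hence $(a,b)=T(x+h)$.

Let $(u_n)$ be a minimizing sequence. By (6), $Au_n\to y$. After passing to a subsequence, $(Bu_n)$ converges weakly to some $g$ with $\|g\|\le r$. The closed convex set $\overline{T(\Pi)}$ is weakly closed, so it contains $(y,g)$. Lemma 2.1 with $L=H$ gives points $u_n'\in\Pi$ such that

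$$Tu_n'=(y,g),\qquad\|u_n'-u_n\|\le M\big(\|Au_n-y\|+\|Bu_n-g\|\big).$$

These points are solutions, so $U_*\ne\emptyset$.

Under the additional assumption, $\|g\|=\|Bu_n'\|=r$. Therefore

$$\|Bu_n-g\|^2\le2r^2-2\langle Bu_n,g\rangle\to0,$$

and $d(u_n,U_*)\to0$ along the chosen subsequence. The same argument applies to every subsequence of the original sequence, so the whole sequence converges to $U_*$. $\square$

## References

[1] *V.V. Dong, N.N. Tam*, On the solution existence of convex quadratic programming problems in Hilbert spaces // Taiwanese J. Math., V. 20, 1417–1436, 2016.

[2] *A.J. Hoffman*, On approximate solutions of systems of linear inequalities // J. Res. Nat. Bur. Standards, V. 49, 263–265, 1952.

[3] *A.D. Ioffe*, Regular points of Lipschitz functions // Trans. Amer. Math. Soc., V. 251, 61–69, 1979.

[4] *M. Jaćimović, I. Krnić*, On wellposedness quadratic function minimization problem on intersection of two ellipsoids // Yugoslav J. Oper. Res., V. 12, No. 1, 2002, doi:10.2298/YJOR0201049J.

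[5] *M. Jaćimović, I. Krnić, O. Obradović*, Wellposedness and regularization of minimizing sequences in quadratic programming problems in Hilbert space. Department of Mathematics, University of Montenegro, Podgorica.

[6] *M. Jaćimović, I. Krnić, M.M. Potapov*, On well-posedness of quadratic minimization problem on ellipsoid and polyhedron // Publ. Inst. Math. (Beograd), V. 62, 105–112, 1997.

[7] *R. Jiang, X. Li*, Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem // arXiv:1911.11955, version of May 2020.

[8] *I. Krnić, M.M. Potapov*, On conditions of wellposedness of quadratic minimization problem on ellipsoid and halfspace (Russian) // Mathematica Montisnigri, V. 4, 27–41, 1995.

[9] *H.V. Ngai, M. Théra*, Error bounds for convex differentiable inequality systems in Banach spaces // Math. Program., V. 104, 465–482, 2005.

[10] *T. Wang, J.-S. Pang*, Global error bounds for convex quadratic inequality systems // Optimization, V. 31, 1–12, 1994.
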